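# Sharp worst-case complexity of an augmented Lagrangian trust region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case cost of the augmented Lagrangian trust region method of Wang and Yuan, assuming Lipschitz continuous gradients, bounded data along the run and exact subproblem solutions. If the constraints $c$ and their Jacobian $A$ satisfy $\|A^Tc\|\ge\kappa\|c\|$ at the iterates for a fixed $\kappa>0$, an $\epsilon$-KKT point costs $\Theta(\epsilon^{-4})$ iterations. Without this condition, finding an $\epsilon$-KKT point or a point with $\|A^Tc\|<\epsilon\|c\|$ costs $\Theta(\epsilon^{-7})$. The lower bounds hold for the published method with exact Hessians. The upper bounds use a small adjustment at exact stationary points of the augmented Lagrangian, and have an additive term logarithmic in the smallest radius. Keeping the threshold of the penalty test constant gives the sharp orders $\epsilon^{-2}\log(1/\epsilon)$ and $\epsilon^{-3}$ instead. Finally, for admissible parameters and model Hessians, the method has a feasible non-KKT accumulation point on a polynomial problem that satisfies LICQ everywhere.

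**Keywords:** equality constraints; augmented Lagrangian; trust region; penalty parameter; worst-case complexity; lower bound

**AMS Subject Classification:** 90C30; 65K05; 90C60

## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have Lipschitz continuous first derivatives.

A classical augmented Lagrangian method minimizes a nonlinear function between parameter updates. Niu and Yuan [12] and Curtis *et al.* [6] replace this minimization by one trust region step on a quadratic model. The ALTR method of Wang and Yuan [13] uses the same kind of step, with a penalty rule related to that of Yuan [14]. It doubles the penalty parameter $\sigma_k$ when the predicted reduction, measured against the constraint violation, falls below a threshold $\sigma_k\delta_k$. The threshold is required to vanish as $\sigma_k\to\infty$.

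For bounded iterates and model Hessians, it is shown in [13] that some accumulation point is an infeasible stationary point, a KKT point, or a feasible point violating the relaxed constant positive linear dependence (RCPLD) condition [1]. No rate is given. Neither is it decided whether all feasible accumulation points that satisfy a constraint qualification are KKT points.

Rates have since been proved for other penalty methods (see, e.g. [9]). Under an inequality of the form $\|A^Tc\|\ge\kappa\|c\|$, Goyens and Grapiglia [8] and Liu and O'Neill [11] obtain $\tilde O(\epsilon^{-3})$ first-order evaluations. Under the linear independence constraint qualification (LICQ), El Bourkhissi and Necoara [7] obtain $O(\epsilon^{-5/2})$ for a linearized quadratic penalty method. Liu *et al.* [10] reach $O(\epsilon^{-2})$ under uniform LICQ, with fixed parameters chosen from the problem constants. The standard lower bounds, of order $\epsilon^{-2}$, come from unconstrained problems [3,4] and do not detect the cost of a penalty rule. We know of no earlier complexity analysis of ALTR.

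**Contributions.** We consider all thresholds $\sigma_k\delta_k=\bar\gamma\sigma_k^{-p}$ with $p\ge0$. Firstly, we prove matching upper and lower bounds, under the conventions of Section 2 and the assumptions of Section 3. Apart from an additive term logarithmic in the smallest radius, the worst-case numbers of iterations have the following orders.

| Threshold | Fixed $\kappa$ | No regularity ($\kappa=\epsilon$) |
|---|---|---|
| $p=1$, as in [13] | $\epsilon^{-4}$ | $\epsilon^{-7}$ |
| $p>0$ | $\epsilon^{-2-2p}$ | $\epsilon^{-3-4p}$ |
| $p=0$ | $\epsilon^{-2}\log(1/\epsilon)$ | $\epsilon^{-3}$ |

Thus the published rule squares the usual $\epsilon^{-2}$ cost on regular problems, and no value of $p$ attains $O(\epsilon^{-2})$. The best value is $p=0$, which [13] excludes. It comes within a logarithm of the rate in [10] without LICQ or knowledge of problem constants.

Secondly, we show that the $\epsilon^{-4}$ lower bound persists with one fixed quadratic constraint and uniform bounds on the derivatives of every order. As usual, our hard problems depend on $\epsilon$, and the distance travelled grows as $\epsilon\to0$. The lower bounds concern this family of methods.

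Thirdly, we show that the subsequential conclusion of [13, Theorem 3.3] cannot be extended to all accumulation points, even for polynomial data with LICQ everywhere.

**Notations.** Norms are Euclidean. We write $g=\nabla f$ and $A$ for the Jacobian of $c$. A subscript $k$ indicates evaluation at $x_k$, and $P_k$ is the orthogonal projector onto the null space of $A_k$.

**Organizations.** Section 2 states the method. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives the example on accumulation points, and Section 6 concludes.

## 2. Algorithm description

Fix tolerances $0<\epsilon\le\kappa\le1$ with $\epsilon\le1/2$.

**Definition 2.1** *An iterate $x_k$ is an $\epsilon$-KKT point if $\|c_k\|\le\epsilon$ and $\|P_kg_k\|\le\epsilon$. It is terminal if it is an $\epsilon$-KKT point or if $\|A_k^Tc_k\|<\kappa\|c_k\|$.*

The first test is the one implemented in [13], and tests like the second are used in [2]. The second represents the two non-KKT outcomes in [13], because for small $\kappa$ it cannot hold near a feasible point that satisfies RCPLD. Indeed, RCPLD means here that $A$ has locally constant rank. By the constant rank theorem, the distance from $c(x)$ to the range of $A(x)$ is then $o(\|c(x)\|)$, while the nonzero singular values of $A(x)$ stay away from zero.

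### 2.1 *Trust region subproblems*

Let $L(x;\lambda,\sigma)=f(x)-\lambda^Tc(x)+\frac\sigma2\|c(x)\|^2$ and $\bar g_k=\nabla_xL(x_k;\lambda_k,\sigma_k)$. The step $s_k$ is a global solution of
$$\min_{\|d\|\le\Delta_k}\ q_k(d):=(g_k-A_k^T\lambda_k)^Td+\tfrac12d^TB_kd+\tfrac{\sigma_k}2\|c_k+A_kd\|^2,\tag{1}$$
where $B_k$ is symmetric. By *exact Hessians* we mean $B_k=\nabla^2(f-\lambda_k^Tc)(x_k)$. Put
$$\mathrm{Pred}_k=q_k(0)-q_k(s_k),\qquad \mathrm{Ared}_k=L(x_k;\lambda_k,\sigma_k)-L(x_k+s_k;\lambda_k,\sigma_k),$$
and $\rho_k=\mathrm{Ared}_k/\mathrm{Pred}_k$.

We use two standard facts [5]. A vector $s$ with $\|s\|\le\Delta_k$ solves (1) if and only if, for some $\nu\ge0$,
$$\nabla q_k(s)+\nu s=0,\qquad \nabla^2q_k+\nu I\succeq0,\qquad \nu(\Delta_k-\|s\|)=0,\tag{2}$$
and it is the only solution if this matrix is positive definite. Also, if $q_k$ has slope at most $-a<0$ at the origin and curvature at most $b>0$ along a unit vector, then
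$$\mathrm{Pred}_k\ge\tfrac12a\min\{\Delta_k,a/b\}.\tag{3}$$

### 2.2 *Algorithm framework*

With $\gamma(\sigma)=\bar\gamma\sigma^{-p}$, the penalty test is
$$\mathrm{Pred}_k<\gamma(\sigma_k)\,\|c_k\|\min\{\Delta_k,\|c_k\|\}.\tag{4}$$

**Algorithm 1** (ALTR with exponent $p$)

**Step 0.** Choose $p\ge0$, $\bar\gamma>0$, $\beta\in(0,1)$, $\theta>1$, $0<\eta<\eta_1<1/2$, $\sigma_0>1$, $\Delta_0>0$, a box $\Lambda=[\lambda_{\min},\lambda_{\max}]$ and $\lambda_0\in\Lambda$. Given $x_0$ and $B_0$, set $R_0=\max\{\|c_0\|,1\}$ and $k=0$.

**Step 1.** Stop if $x_k$ is terminal.

**Step 2.** While $\bar g_k=0$ and $c_k\ne0$, multiply $\sigma_k$ by $\theta$. Then solve (1).

**Step 3.** If $\rho_k<\eta$, reject the step: set $\Delta_{k+1}=\|s_k\|/4$, keep all other quantities, increase $k$ and go to Step 2.

**Step 4.** Set $x_{k+1}=x_k+s_k$. Double the penalty parameter if (4) holds. If $\|c_{k+1}\|\le R_k$, set $R_{k+1}=\beta R_k$ and let $\lambda_{k+1}$ be the projection onto $\Lambda$ of a minimizer of $\|g_{k+1}-A_{k+1}^T\lambda\|$. Quantities not updated keep their values.

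**Step 5.** Set
$$\Delta_{k+1}=\begin{cases}\max\{\Delta_k,1.5\|s_k\|\},&\rho_k\ge1-\eta_1,\\ \Delta_k,&\eta_1\le\rho_k<1-\eta_1,\\ \max\{0.5\Delta_k,0.75\|s_k\|\},&\eta\le\rho_k<\eta_1.\end{cases}$$
Choose $B_{k+1}$, increase $k$ and go to Step 1.

In [13], $\delta_k$ is divided by four whenever $\sigma_k$ is doubled. This is the case $p=1$, $\bar\gamma=\delta_0\sigma_0^2$. The updates differ in one respect. In the loop of Step 2, [13] leaves $\delta_k$ unchanged, whereas we maintain $\sigma_k\delta_k=\gamma(\sigma_k)$. None of our examples enters this loop, so they apply to the published method as it stands.

Our bounds are expressed through
$$T=\begin{cases}\kappa^{-1-2p}\epsilon^{-2-2p},&p>0,\\ \epsilon^{-2}\big(\kappa^{-1}+\log(1/\epsilon)\big),&p=0,\end{cases}\qquad T_\sigma=\frac{1+\sigma\epsilon}{\gamma(\sigma)^2\epsilon^2}.$$
The quantity $T_\sigma$ will be the cost of one value of the penalty parameter. Summing geometric series shows that the sum of $T_\sigma$ over $\sigma=2^j\sigma_0$, $0\le j\le\log_2(1/(\kappa\epsilon))$, has the same order as $T$.

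## 3. Upper bound on the number of iterations

Suppose that none of $x_0,\dots,x_K$ is terminal. We make the following assumptions for some $M\ge1$ and all $k\le K$.

**AS.1** *$g$ and $A$ are $M$-Lipschitz on the segment $[x_k,x_k+s_k]$.*

**AS.2** *$|f_k|$, $\|g_k\|$, $\|c_k\|$, $\|A_k\|$ and $\|B_k\|$ are at most $M$.*

Both follow from the assumptions in [13]. The letter $C$ denotes positive constants that depend only on $M$ and the parameters in Step 0. Let $G\ge1$ be such a constant with $\|g_k-A_k^T\lambda_k\|\le G$.

### 3.1 *Penalty parameters and short steps*

If $\|c_k\|\le\epsilon$, then $\|P_kg_k\|>\epsilon$. Applying (3) along $-P_kg_k$ gives
$$\mathrm{Pred}_k\ge\frac{\epsilon}{2M}\min\{\Delta_k,\epsilon\}\qquad\text{if }\|c_k\|\le\epsilon.\tag{5}$$
If $\sigma_k\kappa\|c_k\|\ge2G$, then $\|\bar g_k\|\ge\sigma_k\kappa\|c_k\|/2$. Since $\|\nabla^2q_k\|\le2M^2\sigma_k$,
$$\mathrm{Pred}_k\ge\frac{\sigma_k\kappa\|c_k\|}4\min\Big\{\Delta_k,\frac{\kappa\|c_k\|}{4M^2}\Big\}\qquad\text{if }\sigma_k\kappa\|c_k\|\ge2G.\tag{6}$$

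**Lemma 3.1** *Under AS.1–AS.2, $\sigma_k\le C/(\kappa\epsilon)$ for all $k\le K$.*

*Proof* It suffices to bound any value $\sigma$ that is increased at some $x_k$. If this happens in Step 2, then $\bar g_k=0$. Hence $\sigma\kappa\|c_k\|\le G$ and $P_kg_k=0$, and the latter implies $\|c_k\|>\epsilon$.

Otherwise (4) holds. If $\sigma\kappa\|c_k\|\ge2G$, then (6) gives $\sigma\kappa^2<16M^2\bar\gamma$, which suffices because $\epsilon\le\kappa$. If $\sigma\kappa\|c_k\|<2G$, we need only $\|c_k\|\ge\epsilon/C$. When $\|c_k\|\le\epsilon$, this follows from (4) and (5), which yield $\bar\gamma\|c_k\|>\epsilon/(2M)$. ■

A *level* is the set of iterations that solve (1) with a given value $\sigma$. By Lemma 3.1 there are at most $C\log(1/\epsilon)$ levels. Within a level, write
$$\gamma=\gamma(\sigma),\qquad \chi_k=\max\{\epsilon,\|c_k\|\},\qquad r=\frac{\xi\gamma\epsilon}{1+\sigma\epsilon},$$
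where $\xi>0$ is a small constant. Note that $(1+\sigma\chi_k)r\le\xi\gamma\chi_k$. Using (5) when $\|c_k\|\le\epsilon$, we also have
$$\mathrm{Pred}_k\ge C^{-1}\gamma\chi_k\min\{\Delta_k,\chi_k\}\qquad\text{whenever (4) fails}.\tag{7}$$

**Lemma 3.2** *Under AS.1–AS.2, $\xi$ can be chosen so that the following hold for $k<K$.*

*(a) If (4) fails and $\|s_k\|\le4r$, then $\rho_k\ge1-\eta_1$.*

*(b) If $s_k$ is rejected and $\|s_k\|\le4r$, then (4) holds at iteration $k+1$.*

*(c) If $s_k$ is accepted and $\|s_k\|<\Delta_k<r$, then $\|c_{k+1}\|>\epsilon/2$. If also $\lambda_{k+1}=\lambda_k$ and $\sigma_{k+1}=\sigma_k$, then (4) holds at iteration $k+1$.*

*Proof* In this proof $C$ is independent of $\xi$. Take $\xi$ so small that $4r\le\epsilon/M$, and let $\|s_k\|\le4r$. The vector $e=c(x_k+s_k)-c_k-A_ks_k$ satisfies $\|e\|\le M\|s_k\|^2/2$. The penalty term contributes $\sigma(c_k+A_ks_k)^Te+\sigma\|e\|^2/2$ to $\mathrm{Pred}_k-\mathrm{Ared}_k$, and the other terms contribute at most $C\|s_k\|^2$ in absolute value. Therefore
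$$|\mathrm{Pred}_k-\mathrm{Ared}_k|\le C(1+\sigma\chi_k)\|s_k\|^2\le C\xi\gamma\chi_k\|s_k\|.\tag{8}$$
For small $\xi$, (7) and (8) prove (a).

After a rejection the model is unchanged and $\Delta_{k+1}=\|s_k\|/4$. By (8),
$$\mathrm{Pred}_{k+1}\le\mathrm{Pred}_k\le\frac{\mathrm{Pred}_k-\mathrm{Ared}_k}{1-\eta}\le C\xi\gamma\chi_{k+1}\Delta_{k+1}.$$
For small $\xi$ this violates the inequality in (7), which proves (b).

In (c) we have $\nabla q_k(s_k)=0$, so $\|P_kg_k\|=\|P_kB_ks_k\|\le\epsilon$ and hence $\|c_k\|>\epsilon$. Since $\|c_{k+1}-c_k\|\le2Mr\le\epsilon/2$, we get $\|c_{k+1}\|>\epsilon/2$ and $\chi_k\le2\chi_{k+1}$. If $\lambda$ and $\sigma$ are unchanged, subtracting $\nabla q_k(s_k)$ from $\bar g_{k+1}$ gives
$$\|\bar g_{k+1}\|\le C\|s_k\|+\sigma\|(A_{k+1}-A_k)^Tc_{k+1}+A_k^Te\|\le C(1+\sigma\chi_k)r.$$
As $\Delta_{k+1}\le1.5r$, it follows that
$$\mathrm{Pred}_{k+1}\le\|\bar g_{k+1}\|\Delta_{k+1}+\tfrac M2\Delta_{k+1}^2\le C\xi\gamma\chi_{k+1}\Delta_{k+1},$$
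and we conclude as in (b). ■

We now fix $\xi$. Call an iteration $k<K$ *ordinary* if its step is accepted and (4) fails. An ordinary iteration is *short* if $\Delta_k<r$, and *long* otherwise.

**Lemma 3.3** *Let AS.1–AS.2 hold, and let $\Delta_k\ge\omega$ for $k\le K$, where $\omega\in(0,1/2]$. Then there are at most $C\log(1/\epsilon)\log(1/\omega)$ short iterations.*

*Proof* If (4) holds at an iteration with $\Delta_k\le4r$, no ordinary iteration follows in that level. Indeed, acceptance ends the level, and rejection reproduces the same situation by Lemma 3.2(b).

Consequently, before the last ordinary iteration of a level, every reduction of the radius has $\|s_k\|>4r$. This follows from Lemma 3.2(b) for rejected steps and from Lemma 3.2(a) for accepted steps. Such a reduction leaves $\Delta_{k+1}>r$. The short iterations therefore form an initial part of the level, during which the radius does not decrease.

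A short iteration with $\|s_k\|=\Delta_k$ multiplies the radius by $1.5$, so each level has at most $C\log(1/\omega)$ of them. Now take a short iteration with $\|s_k\|<\Delta_k$ that is not the last ordinary iteration of its level. By Lemma 3.2(c) and the first paragraph, it changes the multiplier while $R_k\ge\|c_{k+1}\|>\epsilon/2$. Each such change multiplies $R_k$ by $\beta$, so this happens at most $C\log(1/\epsilon)$ times in the whole run. ■

### 3.2 *Long steps and the total count*

The next proof treats multiplier changes as in [13, Lemma 3.1], whose proof is due to Powell.

**Lemma 3.4** *Under AS.1–AS.2, the level $\sigma$ contains at most $CT_\sigma$ long iterations.*

*Proof* Add a constant to $L(x_k;\lambda_k,\sigma)$ to obtain $V_k$ with
$$1\le V_k-\tfrac\sigma2\|c_k\|^2\le C,$$
choosing it so that these bounds hold for any multiplier in $\Lambda$. An accepted step lowers $V_k$ by $\mathrm{Ared}_k$, and so lowers $\sqrt{V_k}$ by at least $\mathrm{Ared}_k/(2\sqrt{V_k})$. A multiplier update raises $\sqrt{V_k}$ by at most $CR_k$, and these increases sum to at most $CR_0/(1-\beta)$. For every index $i$ in the level, therefore,
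$$\sum_{k\ge i}\frac{\mathrm{Ared}_k}{\sqrt{V_k}}\le C\sqrt{V_i},\tag{9}$$
where the sum runs over accepted iterations $k<K$ of the level.

By (7), a long iteration has $\mathrm{Ared}_k\ge\gamma\chi_kr/C$. We split the long iterations into three classes and apply (9), with $i$ the first member of each class.

(i) Suppose $\sigma\|c_k\|^2<1$. Then $V_k\le C$, so the class has at most $C/(\gamma\epsilon r)$ members.

(ii) Suppose $\sigma\|c_k\|^2\ge1$ and $\sigma\kappa\|c_k\|<2G$. Then $\sqrt{V_k}\le C\sqrt\sigma\|c_k\|\le C/(\kappa\sqrt\sigma)$. Each member contributes at least $\gamma r/(C\sqrt\sigma)$ to (9), so there are at most $C/(\gamma\kappa r)$ members.

(iii) Suppose $\sigma\|c_k\|^2\ge1$ and $\sigma\kappa\|c_k\|\ge2G$. Then $\kappa\|c_k\|\ge2/\sigma\ge r/C$, and (6) gives $\mathrm{Ared}_k\ge\sigma\kappa\|c_k\|r/C$. Each member contributes at least $\sqrt\sigma\kappa r/C$, and $\sqrt{V_i}\le C\sqrt\sigma$. Thus there are at most $C/(\kappa r)$ members.

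Since $\epsilon\le\kappa$ and $\gamma\le\bar\gamma$, each count is at most $C/(\gamma\epsilon r)\le CT_\sigma$. ■

**Theorem 3.5** *Let AS.1–AS.2 hold. If none of $x_0,\dots,x_K$ is terminal and $\Delta_k\ge\omega$ for $k\le K$, where $\omega\in(0,1/2]$, then*
$$K\le C\big(T+\log(1/\epsilon)\log(1/\omega)\big).$$

*Proof* Let $S$ and $U$ count the accepted and rejected iterations before $K$. Successive penalty values differ by a factor of at least $\min\{2,\theta\}$. Lemmas 3.1 and 3.4 thus bound the number of long iterations by $CT$. Each level has at most one accepted iteration that is not ordinary. Together with Lemma 3.3, this gives the stated bound for $S$. Finally, $\omega\le\Delta_K\le1.5^S4^{-U}\Delta_0$ gives $U\le S+\log_4(\Delta_0/\omega)$. ■

The implementation in [13] stops at very short steps, which supplies a value of $\omega$.

Some dependence on $\omega$ is unavoidable. In $\mathbb R^2$, take $c=(\|x\|^2-1)/2$, $f=(\lambda_0-1)c$, exact Hessians and $\epsilon<1/\sigma_0$. Start where $c_0=1/\sigma_0+a$ with $a>0$. Until a step is accepted, we have $\|s_k\|=\Delta_k$, $\mathrm{Pred}_k\ge\Delta_k^2/2$ and $\mathrm{Ared}_k\le\sigma_0a^2/2$. The number of initial rejections therefore tends to infinity as $a\downarrow0$.

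## 4. Lower bounds

In this section $m=1$, the parameters in Step 0 are arbitrary but fixed, and all constants depend only on them. Following the approach of Cartis *et al.* [4], we prescribe data at the intended iterates and then interpolate.

Fix a smooth function $\zeta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Given increasing nodes $z_k$ and affine functions $\ell_k$, their *blend* on $[z_k,z_{k+1}]$ is
$$\ell_k(z)+\zeta\big((z-z_k)/h\big)\big(\ell_{k+1}(z)-\ell_k(z)\big),\qquad h=z_{k+1}-z_k.\tag{10}$$
It is smooth and equals $\ell_k$ near $z_k$. If $|\ell_{k+1}-\ell_k|\le D$ on the interval, the $i$th derivative of the second term is at most $C_iD/h^i$ in absolute value. We extend each blend to $\mathbb R$ by blending it into a constant over a unit interval at each end.

### 4.1 *A matching example in two variables*

**Theorem 4.1** *There are constants $M$, $C$ and $\epsilon_0>0$ with the following property. For $\epsilon\le\epsilon_0$ and $\epsilon\le\kappa\le1$, there are $f,c\in C^\infty(\mathbb R^2)$, with Hessians bounded by $M$ and $\|\nabla c\|\ge\kappa$ everywhere, on which Algorithm 1 with exact Hessians and $x_0=0$ takes at least $T/C$ iterations. During these iterations AS.1–AS.2 hold, $\Delta_k\ge(\kappa\epsilon)^{1+p}/C$, and the projection onto $\Lambda$ changes no multiplier.*

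*Proof* Write $x=(y,z)$ and set
$$c=\kappa y+v(z),\qquad f=\lambda_0c+\varphi(z)-\mu(z)\sin y,$$
where $v$, $\varphi$ and $\mu$ are blends, and the pieces of $\mu$ are constant. We arrange that $x_k=(0,z_k)$, $z_{k+1}=z_k+\Delta_k$ and $\lambda_k=\lambda_0$. The exact Hessian is then $B_k=0$. Since $\|\nabla c\|\ge\kappa$, only the $\epsilon$-KKT test can stop the run.

*Freezing the multiplier.* Let $k_0$ be the least integer with $\beta^{k_0}\le\epsilon$. At $z_k=k\Delta_0$, $0\le k\le k_0$, take the pieces $v=\mu=0$, and let $\varphi$ have value $-k\epsilon\Delta_0$ and slope $-2\epsilon$. At these nodes $c_k=0$, $\|P_kg_k\|=2\epsilon$, (4) fails and $s_k=(0,\Delta_0)$. For $k<k_0$ we have $\rho_k=1/2$, and the new least squares multiplier is $\lambda_0$. Hence $R_{k_0}\le\epsilon$. All later nodes will have $c_k\ge2\epsilon$, so the run does not stop and the multiplier is not updated again.

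*Later nodes.* For $k>k_0$ we choose numbers $F_k$, $w_k\ge0$ and $t_k>0$, and use the pieces
$$\begin{aligned}v(z)&=2\epsilon+w_k(z_{k+1}-z)/\Delta_k,\\ \varphi(z)&=F_k-t_k(z-z_k)+w_k(z_{k+1}-z)/\Delta_k,\\ \mu(z)&=2\kappa\epsilon\sigma_k.\end{aligned}$$
For $s=(0,\Delta_k)$ we have $c_k+A_ks=2\epsilon$, and so
$$\nabla q_k(s)=\big(0,\,-t_k-(1+2\sigma_k\epsilon)w_k/\Delta_k\big).$$
The model is convex, so (2) shows that $s$ is the unique solution of (1). In particular $\bar g_k\ne0$. With $\psi_\sigma(w)=(1+2\sigma\epsilon)w+\sigma w^2/2$,
$$\begin{aligned}\mathrm{Pred}_k&=t_k\Delta_k+\psi_{\sigma_k}(w_k),\\ \mathrm{Ared}_k&=F_k-F_{k+1}+\psi_{\sigma_k}(w_k)-\psi_{\sigma_k}(w_{k+1}).\end{aligned}\tag{11}$$
The choice of $F_{k+1}$ and $w_{k+1}$ thus determines $\rho_k$, $\Delta_{k+1}$ and $\sigma_{k+1}$, and the construction is recursive. We begin with $w_{k_0+1}=0$ and
$$F_{k_0+1}=F_*:=-(k_0+1)\epsilon\Delta_0-2\sigma_0\epsilon^2,$$
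which gives $\rho_{k_0}=1/2$.

*One cycle.* A cycle starts with penalty parameter $\sigma$, $F_k=F_*$, $w_k=0$ and $\Delta_k\in[3\Delta_0/4,9\Delta_0/8]$. It will end in a state of the same kind with penalty parameter $2\sigma$. Put
$$\tau=2\epsilon\gamma(\sigma),\qquad \bar r=\tau/(1+2\sigma\epsilon).$$
For small $\epsilon_0$ we have $\bar r<\Delta_0/2$. In the first three stages, take $t_k=\tau$ and $F_{k+1}=F_k-\tau\Delta_k$. By (11), any ratio $\rho_k\in(0,1]$ is obtained by defining $w_{k+1}\ge0$ through
$$\psi_\sigma(w_{k+1})=(1-\rho_k)\big(\tau\Delta_k+\psi_\sigma(w_k)\big).\tag{12}$$

(a) Repeat the pair of ratios $(\eta,1/2)$ until the radius is at most $\bar r$. Each pair multiplies it by $3/4$.

(b) Use the ratio $1/2$ for $\lceil1/(\tau\bar r)\rceil$ iterations. The radius stays fixed.

(c) Use the ratio $1$ until the radius lies in $[\Delta_0,3\Delta_0/2)$. At that point $w_k=0$.

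Let $a_k=\psi_\sigma(w_k)/(\tau\Delta_k)$. By (12), the ratios $\eta$, $1/2$ and $1$ give, respectively,
$$a_{k+1}\le\tfrac43(1+a_k),\qquad a_{k+1}=\tfrac12(1+a_k),\qquad a_{k+1}=0.$$
Starting from zero, we obtain $a_k\le7/2$ after every pair and $a_k\le6$ throughout. Since $\Delta_k\ge3\bar r/4$,
$$w_k\le6\bar r\Delta_k\le8\Delta_k^2.\tag{13}$$
In particular $c_k=2\epsilon+w_k\le C\epsilon$, so $\bar\gamma c_k\le1$ for small $\epsilon_0$. Hence
$$\gamma(\sigma)c_k\min\{\Delta_k,c_k\}\le\tau\Delta_k+\gamma(\sigma)c_kw_k\le\mathrm{Pred}_k,$$
and (4) fails throughout (a)–(c). These stages lower $F_k$ by $\tau\sum\Delta_k\le C$.

Two more steps double the penalty parameter and restore $F_*$. Let $k$ be the index reached after (c), and let $W>0$.

(d) Take $t_k=\epsilon\gamma(\sigma)\min\{1,\epsilon/\Delta_k\}$, $w_{k+1}=W$ and $F_{k+1}=F_k-\psi_\sigma(W)-t_k\Delta_k/2$. Then $\rho_k=1/2$ and (4) holds.

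(e) Take $t_{k+1}=\gamma(2\sigma)(2\epsilon+W)$, $w_{k+2}=0$ and
$$F_{k+2}=F_{k+1}+(1-\eta)\psi_{2\sigma}(W)-\eta t_{k+1}\Delta_{k+1}.$$
Then $\rho_{k+1}=\eta$, (4) fails, and $\Delta_{k+2}\in[3\Delta_0/4,9\Delta_0/8]$.

With $Q=2\sigma\epsilon W+\sigma W^2/2$, these two steps give
$$F_{k+2}-F_k=(1-2\eta)Q-b_1W-b_0,$$
where $b_0,b_1\in(0,C]$ do not depend on $W$. Since $\eta<1/2$ and $0<F_*-F_k\le C$, some $W>0$ yields $F_{k+2}=F_*$. It satisfies $W^2/2\le Q\le C(1+W)$, so $W$, $Q$ and $|F_{k+1}|$ are at most $C$. This completes the cycle.

*Counting and smoothness.* Perform one cycle for each $\sigma=2^j\sigma_0$ with $0\le j\le\log_2(1/(\kappa\epsilon))$. Stage (b) takes at least $T_\sigma/4$ iterations, so the total is at least $T/C$. The bound on the radii follows from $\Delta_k\ge3\bar r/4$.

All values and slopes at the nodes are bounded by $C$. For $\mu$ this uses $\sigma_k\le2\sigma_0/(\kappa\epsilon)$. Thus the blends and their first two derivatives are bounded on the intervals of length at least $2\Delta_0/3$.

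Both ends of any shorter interval belong to stages (a)–(c) of one cycle. There the two pieces of $\mu$ coincide, and so do the two functions $F_k-\tau(z-z_k)$. By (13), the pieces of $v$ and of $\varphi$ differ by at most $w_k+\frac73w_{k+1}\le C\Delta_k^2$. The estimate following (10) bounds the blends and their first two derivatives on these intervals as well. The claims about the Hessians and AS.1–AS.2 follow. ■

**Corollary 4.2** *Fix the parameters in Step 0 with $m=1$, a dimension $n\ge2$ and a sufficiently large $M$. Among runs that satisfy AS.1–AS.2 and $\Delta_k\ge e^{-1/\epsilon}$ for $k\le K$, the largest $K$ with no terminal iterate among $x_0,\dots,x_K$ is $\Theta(T)$ as $\epsilon\to0$, uniformly in $\kappa\in[\epsilon,1]$.*

*Proof* Apply Theorem 3.5 with $\omega=e^{-1/\epsilon}$, and Theorem 4.1 with dummy variables if $n>2$. ■

### 4.2 *An example with bounded derivatives of every order*

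Theorem 4.1 gives no uniform bound on third derivatives. For fixed $\kappa$ and $p>0$, such bounds would not improve the order. The reason is that an outdated multiplier can give the model negative curvature that the augmented Lagrangian does not have.

**Theorem 4.3** *Let $x=(u,z)\in\mathbb R^2\times\mathbb R$ and $c=(\|u\|^2-1)/2$. For all small $\epsilon$ there is a smooth $f$ on which Algorithm 1, with exact Hessians and $x_0=(1,0,0)$, takes at least $\epsilon^{-2-2p}/C$ iterations. During these iterations AS.1–AS.2 hold with $M$ independent of $\epsilon$. For each $R>0$, every derivative of $f$ is bounded on $\{\|u\|\le R\}$ independently of $\epsilon$.*

*Proof* Put $\tau=8\epsilon\gamma(1/(4\epsilon))$ and
$$f=\lambda_0c+\varphi(z)-\mu(z)c-b(z)u^{(2)},$$
where $u^{(2)}$ is the second component of $u$, and $\varphi,\mu,b$ are blends. At $z_k=k\Delta_0$, $0\le k\le k_0$, use the pieces of $\varphi$ and $\mu$ from the previous proof. Take $b=0$ for $k<k_0$ and $b=2\epsilon$ for $k=k_0$. The next node is $\bar z=z_{k_0}+\Delta_0/\sqrt2$. On $[\bar z,\bar z+1/\tau+1]$, set
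$$\mu=1,\qquad b=0,\qquad \varphi(z)=-k_0\epsilon\Delta_0-\sigma_0\Delta_0^4/32-\tau(z-\bar z).$$
All blending takes place over intervals of fixed length with bounded data, which gives the derivative bounds.

The first $k_0$ steps are $(0,0,\Delta_0)$. As before, they leave $\lambda_{k_0}=\lambda_0$ and $R_{k_0}\le\epsilon$. The next step is $(0,1,1)\Delta_0/\sqrt2$. It has $\mathrm{Pred}_{k_0}=2\sqrt2\epsilon\Delta_0$ and $\mathrm{Ared}_{k_0}=\Delta_0^2/4$, so it is accepted, and $c_{k_0+1}=\Delta_0^2/4$.

We show by induction that, during the next $\lfloor\tau^{-2}\rfloor$ iterations,
$$z_k\in[\bar z,\bar z+1/\tau],\quad \lambda_k=\lambda_0,\quad \sigma_k<\frac1{2\epsilon},\quad c_k\ge\min\Big\{\frac{\Delta_0^2}4,\frac1{\sigma_k}\Big\}>\epsilon.\tag{14}$$
Such a point is not terminal, since $\|\nabla c\|\ge1$ there. Drop the index $k$. We have $\bar g\ne0$, $B=\operatorname{diag}(-1,-1,0)$ and
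$$q(d)-q(0)=(\sigma c-1)u^Td_u+\tfrac\sigma2(u^Td_u)^2-\tfrac12\|d_u\|^2-\tau d_z.$$
The model Hessian has the eigenvalue $-1$, so $\nu\ge1$ in (2). Consequently
$$0<s_z=\frac\tau\nu\le\tau,\qquad u^Ts_u=-\frac{\sigma\|u\|^2}{\sigma\|u\|^2+\nu-1}\Big(c-\frac1\sigma\Big).$$
The first relation gives the bound on $z_k$. The second gives
$$c(x+s)=c+u^Ts_u+\|s_u\|^2/2\ge\min\{c,1/\sigma\}.$$
This preserves the bound on $c_k$ and prevents a multiplier update.

To finish the induction, we show that (4) fails when $\sigma\ge1/(4\epsilon)$. If $\sigma c<2$, then $\gamma(\sigma)c<\tau$, whereas $d=(0,0,\Delta)$ gives $\mathrm{Pred}\ge\tau\Delta$. If $\sigma c\ge2$, take $d_z=0$ and $d_u=-au/\|u\|^2$ with $a=\min\{\Delta,c/2\}$. Then
$$\mathrm{Pred}\ge\sigma ca/4\ge\tfrac\sigma8c\min\{\Delta,c\},$$
and $\sigma\ge8\bar\gamma$ for small $\epsilon$. This proves (14), and $\tau^{-2}$ has order $\epsilon^{-2-2p}$.

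It remains to bound $c_k$. An accepted step lowers $L$, so
$$(c_{k+1}-1/\sigma_k)^2\le(c_k-1/\sigma_k)^2+2\tau^2.$$
Hence $\max\{c_k,2\}$ grows by at most $\tau^2$ per iteration, and by at most $1$ in total. This gives AS.2. The segments with $k>k_0$ lie where $f$ is quadratic with a fixed Hessian, and the earlier ones have $\|u\|\le1+\Delta_0$. Thus AS.1 holds too. ■

## 5. A feasible accumulation point that is not a KKT point

Stages (d) and (e) in the proof of Theorem 4.1 exploit the fact that (4) uses $c_k$, while the doubled penalty acts on $c_{k+1}$. The same effect can be repeated indefinitely in a bounded region. Here the algorithm stops only at exact KKT points, as in the convergence theory of [13].

**Theorem 5.1** *Let $x=(y,t,z)$ and*
$$c=y+tz,\qquad f=(\lambda_{\min}-1)c+z^4-\tfrac32z^2.$$
*Fix $p\ge0$ and $\bar\gamma>0$. Let $\eta_1\le1/4$, $\Delta_0\ge2$, $\lambda_0=\lambda_{\min}$, and let $\sigma_0$ be sufficiently large. There are a starting point and bounded positive definite matrices $B_k$ for which the iterates are bounded, $c_k\to0$, $\sigma_k\to\infty$, and some accumulation point is not a KKT point. LICQ holds at every point of $\mathbb R^3$.*

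*Proof* LICQ holds because $\nabla c=(1,z,t)$. Write $\varphi(z)=z^4-\frac32z^2$ and define
$$S_j=2^j\sigma_0,\quad a_j=S_j^{-p-3},\quad h_j=\sqrt{0.9/S_j},\quad t_0=0,\quad t_{j+1}=t_j+\frac{h_j}{1-a_j}.$$
A point is determined by its values of $c$, $t$ and $z$. We claim that the run can be made to follow this table.

| $k$ | $c$ | $t$ | $z$ | $\sigma_k$ |
|---|---|---|---|---|
| $2j$ | $1/S_j$ | $t_j$ | $a_j$ | $S_j$ |
| $2j+1$ | $1/S_j+h_j$ | $t_{j+1}$ | $1$ | $S_{j+1}$ |

Below, $o(1)$ refers to $\sigma_0\to\infty$, uniformly in $j$. The numbers $t_j$ increase to a limit $t_*=o(1)$. At each listed point the least squares multiplier is
$$\lambda_{\min}-1+t\varphi'(z)/\|\nabla c\|^2<\lambda_{\min},$$
so the projection keeps $\lambda_k=\lambda_{\min}$.

Let $s=x_{k+1}-x_k$, so that $\|s\|=1+o(1)$. The identity $c_{k+1}=c_k+A_ks+s_ts_z$ shows that $c_k+A_ks=1/\sigma_k$ for every $k$. With $b=(0,0,\varphi'(z_k))^T$, the model is, up to a constant,
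$$b^Td+\tfrac12d^TB_kd+\tfrac{\sigma_k}2(c_k+A_kd-1/\sigma_k)^2.$$
Since $\varphi'(a_j)<0$ and $\varphi'(1)=1$, the number $\alpha=-b^Ts$ is positive. Choose
$$B_k=bb^T/\alpha+I-ss^T/\|s\|^2.$$
This matrix is positive definite, has norm at most $3$, and satisfies $B_ks=-b$. Hence $s\ne0$ is the unique unconstrained minimizer of the model. It solves (1) if $\Delta_k\ge2$, and
$$\mathrm{Pred}_k=\alpha/2+\tfrac{\sigma_k}2(c_k-1/\sigma_k)^2.$$

For $k=2j$ we have $\mathrm{Pred}_k\le\frac32a_j<\bar\gamma S_j^{-p-2}$, so (4) holds. Moreover,
$$\mathrm{Ared}_k=\varphi(a_j)-\varphi(1)-0.45=0.05+o(1).$$
Thus $\rho_k>1$ and the penalty parameter is doubled.

For $k=2j+1$ we have $\mathrm{Pred}_k=1.4+o(1)$ and $\mathrm{Ared}_k=0.4+o(1)$. Thus $\rho_k>1/4$ and (4) fails. The radius never decreases, and the claim follows by induction.

The odd iterates converge to the feasible point $(-t_*,t_*,1)$. There $\nabla f-(\lambda_{\min}-1)\nabla c=(0,0,1)$, which is not a multiple of $\nabla c=(1,1,t_*)$. This point is therefore not a KKT point. ■

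## 6. Conclusions

We have determined the worst-case order of ALTR with exact subproblem solutions for every power-law threshold, up to an additive term logarithmic in the smallest radius. The published threshold costs $\epsilon^{-4}$ iterations on regular problems and $\epsilon^{-7}$ in general, even with exact Hessians. Halving $\delta_k$ instead of dividing it by four lowers these orders to $\epsilon^{-2}\log(1/\epsilon)$ and $\epsilon^{-3}$, and no other exponent $p\ge0$ does as well.

Under the assumptions of [13], stationarity can be guaranteed only along a subsequence, even with LICQ. Our example for this statement uses approximate Hessians and an active multiplier safeguard. We do not know whether a polynomial example exists with exact Hessians.
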